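# A Short Proof That Smooth Tchebycheff Scalarization Finds All Pareto Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalarization turns a problem with conflicting objectives into a family of single-objective problems, and it is most useful when that family reaches every optimal trade-off. The main theorem of Lin et al. (2024) says that smooth Tchebycheff scalarization does so on a smooth, possibly non-convex Pareto front once the smoothing parameter is small. Their argument compares the curvatures of two surfaces near a point of tangency. In this work, we replace that comparison with the scalar inequality $e^u\ge\max\{1+u/2,0\}^2$. The resulting three-step proof constructs the preference, handles all feasible points at once, and gives an explicit threshold for the smoothing parameter. One threshold serves any compact front, and any compact part of a non-compact front. The original statement does not mention compactness, and we show by counterexamples that its uniform threshold can fail without it.

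## 1. Introduction

In learning and in engineering design, improving one criterion often worsens another. A decision-maker then has to choose from a Pareto front of optimal trade-offs, usually by assigning a preference to the objectives and minimizing a scalar function. Linear scalarization is easy to optimize but misses non-convex parts of the front. Tchebycheff scalarization reaches the whole front but is not differentiable (Miettinen, 1999).

Lin et al. (2024) introduced smooth Tchebycheff (STCH) scalarization to combine the two advantages. Their Theorem 3.8 states that, for a smooth front with positive normals and all sufficiently small smoothing parameters, every Pareto solution minimizes the STCH function for some preference. A recent tutorial (Jiang et al., 2026) refers to their paper for this result, and we know of no other proof of it for non-convex fronts.

Their proof analyzes the Hessian of the STCH function. This Hessian is singular, so one direction needs separate treatment, and its value at the target describes only nearby points. We avoid it altogether. The idea is to *clip* a competing objective vector by raising every coordinate that lies far below the target. The clipped vector still lies above a feasible point, and each exponential is bounded below by a quadratic in the clipped coordinate. Table 1 compares the two arguments.

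*Table 1. Comparison of the two proofs.*

| | Lin et al. (2024, Appendix A.2) | This work |
|---|---|---|
| Analysis of the STCH function | Taylor expansion, Hessian, equality case of Cauchy–Schwarz, null direction | One scalar inequality |
| Tangent preference | Supposed to exist | Constructed |
| Competing points treated | Those near the target | All feasible points |
| Threshold $\mu^*$ | Chosen after the target is fixed | One formula for a compact set |

Our contributions are the following.

- We give a short, self-contained proof of the theorem. It also shows that the target is the unique optimal objective vector.
- From the same steps we obtain the result for convex fronts, and an exact description of the points that positive preferences can reach.
- We give counterexamples showing that the compactness needed for a uniform threshold cannot be dropped.

## 2. Preliminaries and Related Work for Pareto Front Recovery

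We study the problem

$$\min_{x\in\mathcal X}\ f(x)=(f_1(x),\dots,f_m(x)).\tag{1}$$

Inequalities between vectors, including strict ones, are componentwise, and $\mathbf 1=(1,\dots,1)$. We write $Y=f(\mathcal X)$ for the set of feasible objective vectors and $Y^+=Y+\mathbb R^m_+$ for the set of vectors lying above them.

**Definition 2.1 (Pareto Front).** *The Pareto front $P$ consists of the points $p\in Y$ such that $y\in Y$ and $y\le p$ imply $y=p$. A Pareto solution is an $x\in\mathcal X$ with $f(x)\in P$.*

Replacing $Y$ by $Y^+$ in this definition gives the same set $P$.

**Smooth Tchebycheff Scalarization.** Fix an ideal point $z^*$ with $z^*\le f(x)$ for all $x$. For a smoothing parameter $\mu>0$ and a preference $\lambda$ in the simplex $\Delta=\{\lambda\ge0:\sum_i\lambda_i=1\}$, the STCH problem is

$$\min_{x\in\mathcal X}\ \mu\log\sum_{i=1}^m e^{\lambda_i(f_i(x)-z_i^*)/\mu}.\tag{2}$$

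After a translation we may take $z^*=0$, so that $Y\subseteq\mathbb R^m_+$. With $a=\lambda/\mu$, problem (2) amounts to minimizing

$$S_a(y)=\sum_{i=1}^m e^{a_iy_i}\quad\text{over }y\in Y.$$

The admissible vectors $a$ are those with $a\ge0$ and $\sum_i a_i=1/\mu$.

**Convexification of the Pareto Front.** Li (1996) convexified a front by raising the objectives to a large power, and Goh & Yang (1998) derived bounds on that power. Exponential transformations were used by Athan & Papalambros (1996) and by Li & Biswal (1998), whose work is the closest classical antecedent. More recently, Neussel & Stein (2026a; 2026b) studied transformations that make Pareto points accessible to weighted sums, and the points attainable with weighted norms. A particular feature of (2) is that the preference sits inside the exponentials, so it determines both the slope and the curvature of a level surface.

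**Recovery by STCH Scalarization.** Lin et al. (2024) take a preference whose level surface is tangent to the front, and we keep this choice. Kubo et al. (2026, Proposition 2.2) prove recovery of all Pareto points when $Y$ is a convex polytope.

**Proximal Normals.** Inequality (3) below is the proximal normal inequality of nonsmooth analysis (Clarke et al., 1998), and its validity at a smooth boundary is a standard idea. Lalitha & Arora (2005) used proximal normals to define a notion of proper efficiency. Our contribution is the clipping argument that links this inequality to (2). None of the results mentioned in this section is used in our proofs.

## 3. Finding All Pareto Solutions

### 3.1 Conditions on the Pareto Front

**Assumption 3.1 (Smooth Front).** *There are an open set $U\supseteq P$ and a function $\phi:U\to\mathbb R$ with locally Lipschitz gradient such that $\phi=0$ and $\nabla\phi>0$ on $P$. Moreover, at least one of the following holds:*

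- *(H1) the front is the whole surface, that is, $P=\{y\in U:\phi(y)=0\}$;*
- *(H2) the set $Y^+$ is closed.*

Lin et al. (2024, Assumption A.1) describe the front as a surface $\phi=0$, where $\phi$ is smooth with positive gradient and bounded second derivatives. This is covered by (H1).

Read literally, their description excludes fronts with end points or edges. Alternative (H2) admits these too, since it lets $P$ be any part of the surface, connected or not. It holds whenever $Y$ is closed, because $Y$ is bounded below. In particular, it holds for continuous objectives on a compact decision space.

### 3.2 Quadratic Support and Clipping

**Definition 3.2 (Quadratic Support).** *A point $p\in P$ has quadratic support with normal $n>0$ and constant $K>0$ if*

$$n\cdot w+K\|w\|^2\ge0\quad\text{whenever }p+w\in Y^+.\tag{3}$$

Geometrically, the open ball with center $p-n/(2K)$ whose boundary passes through $p$ does not meet $Y^+$.

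To use (3), we need a quadratic lower bound for an exponential. Squaring $e^{u/2}\ge\max\{1+u/2,0\}$ with $u=tv$ gives, for all $t>0$ and $v\in\mathbb R$,

$$e^{tv}-1\ \ge\ t\Big(w+\frac t4w^2\Big),\qquad\text{where }w=\max\{v,-2/t\}.\tag{4}$$

The bound involves the clipped value $w$ in place of $v$. This costs nothing, because $w\ge v$ and raising coordinates never takes a point out of $Y^+$.

### 3.3 Recovery Properties

**Theorem 3.3 (Recovery of All Pareto Solutions).** *Let Assumption 3.1 hold, and let $Q\subseteq P$ be compact. There is a $\mu^*>0$ such that, for every $0<\mu<\mu^*$ and every $p\in Q$, some positive preference $\lambda\in\Delta$ makes $p$ the unique optimal objective vector of (2).*

*In particular, if $P$ is compact, then for every $0<\mu<\mu^*$ each Pareto solution of (1) is a global minimizer of (2) for some $\lambda\in\Delta$.*

*Proof Sketch.* The smooth front gives (3) with $n=\nabla\phi(p)$. We choose $a$ so that $\nabla S_a(p)$ is a positive multiple of $n$. For small $\mu$ this forces $n_ia_i>4K$ for all $i$, and summing (4) over the coordinates finishes the argument. The complete proof is in Appendix A.1. $\square$

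On a convex front, $e^u\ge1+u$ takes the place of (4), and neither smoothness nor compactness is needed. This gives Corollary 3.9 of Lin et al. (2024).

**Corollary 3.4 (Convex Front).** *If $Y^+$ is convex, then for every $\mu>0$ each Pareto solution is a global minimizer of (2) for some $\lambda\in\Delta$. Assumption 3.1 is not required.*

The argument also reaches every point that a positive preference can reach.

**Corollary 3.5 (Exact Condition for Recovery).** *For $p\in P$, the following are equivalent, without Assumption 3.1:*

1. *$p$ has quadratic support;*
2. *for every sufficiently small $\mu$, some positive preference makes $p$ optimal for (2);*
3. *for some $\mu$, some positive preference makes $p$ optimal for (2).*

Both corollaries are proved in Appendix A.2.

## 4. Counterexample Studies

This section examines the hypotheses of Theorem 3.3 and plays no part in its proof. The examples are valid for every choice of the ideal point. The first two rely on the following test, proved in Appendix B.1.

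**Proposition 4.1 (Necessary Condition on a Curve).** *Let $f(x)=(x,h(x))$ on an open interval, with $h$ twice differentiable. If $x$ is a local minimizer of (2) and $-1\le h'(x)<0$, then $h''(x)/h'(x)\le1/\mu$.*

**A Bounded Front That Is Not Closed.** Take $\mathcal X=(0,1)$ and $h(x)=1-x^2$. This is the curve underlying the benchmarks F4–F6 of Lin et al. (2024). Assumption 3.1 holds with (H1), for $\phi(y)=y_1^2+y_2-1$ on $U=(0,1)\times\mathbb R$. Since $h''/h'=1/x$, no preference recovers a Pareto solution with $x<\min\{\mu,1/2\}$. Thus every $\mu>0$ misses part of the front.

**A Closed Front That Is Not Bounded.** Take $\mathcal X=(0,\infty)$ and

$$h(x)=\int_x^\infty t^{-2}e^{\sin(t^2)}\,dt.$$

Appendix B.2 shows that (H1) and (H2) both hold, with $\phi$ smooth on all of $\mathbb R^2$ and with globally bounded second derivatives. For $x\ge2$ we have $-1\le h'(x)<0$, while $h''(x)/h'(x)=2x\cos(x^2)-2/x$ is unbounded above. Again every $\mu>0$ misses part of the front.

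**A Front Satisfying Neither (H1) nor (H2).** Let $f$ be the identity on

$$\mathcal X=\{(1,1)\}\cup\{(1+s,0),\ (0,1+s):0<s\le1\}.$$

Then $P=\{(1,1)\}$ is compact and lies on the surface $y_1+y_2=2$. If $\lambda_2>0$, the point $(1+s,0)$ has a smaller STCH value than $(1,1)$ for small $s$. If $\lambda_1>0$, the point $(0,1+s)$ does. So the only Pareto solution is never recovered.

## 5. Pointwise and Uniform Recovery Guarantee

We make two remarks on how Theorem 3.3 relates to the original statement.

**Pointwise Guarantee.** The argument of Lin et al. (2024) fixes a Pareto point and then chooses $\mu^*$. Taking $Q=\{p\}$ proves that statement under their assumption alone, with global optimality and uniqueness of the optimal objective vector.

**Uniform Guarantee.** Their theorem asserts a single $\mu^*$ for the whole front. By the first two examples of Section 4, this is false under their written assumption, so any correct proof needs a further condition. We use compactness of $P$.

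For continuous objectives on a compact decision space, this condition is already implicit in their discussion, which takes every weakly Pareto optimal solution to be Pareto optimal. Indeed, the weak Pareto front is the compact set $Y$ minus the open set of strictly dominated vectors, so it is compact.

## 6. Conclusion, Limitation, and Future Work

**Conclusion.** The ability of STCH scalarization to find all Pareto solutions follows from quadratic support, a matching of normals, and one scalar inequality. Clipping makes the comparison global and removes the need for the Hessian of the STCH function.

**Limitation and Future Work.** The threshold (5) below is conservative and depends on constants that are rarely known in practice. The theorem concerns global minimizers and does not say that gradient descent finds them. Sharp thresholds, and ways to estimate them from samples of the front, remain to be studied.

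## A. Detailed Proofs

Throughout this section $z^*=0$, so $Y^+\subseteq\mathbb R^m_+$.

### A.1 Proof of Theorem 3.3

**Step 1: Quadratic Support.** We claim that there is a $K>0$ such that (3) holds at every $p\in Q$ with $n=\nabla\phi(p)$.

Otherwise, for each $k\ge1$ there are $p_k\in Q$ and $q_k=p_k+w_k\in Y^+$ with $\nabla\phi(p_k)\cdot w_k<-k\|w_k\|^2$. Then $\|w_k\|<\|\nabla\phi(p_k)\|/k\to0$, so along a subsequence $p_k$ and $q_k$ tend to the same point $p\in Q$. Take an open ball $B\subseteq U$ around $p$ on which $\nabla\phi$ is positive and $L$-Lipschitz. Since $\phi(p_k)=0$, for large $k$ we have

$$\phi(q_k)\le\nabla\phi(p_k)\cdot w_k+L\|w_k\|^2<0.$$

Each alternative of Assumption 3.1 rules this out.

- Under (H1), fix $t>0$ with $p+t\mathbf 1\in B$. Then $\phi(q_k+t\mathbf 1)\to\phi(p+t\mathbf 1)>0$, so for large $k$ the function $\phi$ vanishes at some $q_k+t_k\mathbf 1$ with $t_k>0$. This point belongs to $P$ and lies strictly above $q_k\in Y^+$, a contradiction.
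- Under (H2), let $y_k$ minimize the sum of the coordinates on the compact set $\{y\in Y^+:y\le q_k\}$. Then $y_k\in P$. Every limit point of the bounded sequence $(y_k)$ lies in $Y^+$ and below $p$, so it equals $p$. Hence $y_k,q_k\in B$ for large $k$, and $0=\phi(y_k)\le\phi(q_k)<0$, a contradiction.

**Step 2: The Preference.** By compactness, there are $\alpha,\beta,D>0$ such that every $p\in Q$ and its normal $n=\nabla\phi(p)$ satisfy $n_i\ge\alpha$, $\sum_i n_i\le\beta$ and $p_i\le D$. Put

$$M=\frac{4K}{\alpha},\qquad \mu^*=\frac{\alpha}{\beta Me^{MD}}.\tag{5}$$

Fix $p\in Q$ and $0<\mu<\mu^*$. Each map $t\mapsto te^{tp_i}$ is an increasing homeomorphism of $[0,\infty)$. So the equations

$$a_ie^{a_ip_i}=c\,n_i\qquad(i=1,\dots,m)\tag{6}$$

define $a\ge0$ as a continuous function of $c\ge0$, and $\sum_i a_i$ runs from $0$ to $\infty$. Choose $c>0$ with $\sum_i a_i=1/\mu$, and set $\lambda=\mu a\in\Delta$.

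Summing (6) gives $c\beta\ge1/\mu$. Therefore

$$a_ie^{a_iD}\ge c\alpha\ge\frac{\alpha}{\beta\mu}>Me^{MD},$$

so $a_i>M$ and $n_ia_i>4K$ for every $i$.

**Step 3: Clipping.** Let $y\in Y$ with $y\ne p$, and put $w_i=\max\{y_i-p_i,\,-2/a_i\}$. Then $w\ne0$, and $p+w\in Y^+$ because $p+w\ge y$. Using (4) with (6), then $n_ia_i>4K$, and finally (3), we get

$$
\begin{aligned}
S_a(y)-S_a(p)&=\sum_i e^{a_ip_i}\big(e^{a_i(y_i-p_i)}-1\big)\\
&\ge c\sum_i\Big(n_iw_i+\frac{n_ia_i}{4}\,w_i^2\Big)\\
&>c\,\big(n\cdot w+K\|w\|^2\big)\ \ge\ 0 .
\end{aligned}
$$

Thus $p$ is the unique minimizer of $S_a$ on $Y$. Taking $Q=P$ gives the last assertion of the theorem. $\blacksquare$

### A.2 Proofs of Corollaries 3.4 and 3.5

**Corollary 3.4.** A point $p\in P$ lies on the boundary of the convex set $Y^+$. So there is an $n\ne0$ with $n\cdot(q-p)\ge0$ for all $q\in Y^+$. We have $n\ge0$ because $p+\mathbb R^m_+\subseteq Y^+$.

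The solution of (6) with $\sum_i a_i=1/\mu$ exists for any such $n$ and any $\mu>0$, by the same argument, with $a_i=0$ when $n_i=0$. By $e^u\ge1+u$, every $y\in Y$ satisfies

$$S_a(y)-S_a(p)\ge c\,n\cdot(y-p)\ge0.\qquad\blacksquare$$

**Corollary 3.5.** Steps 2 and 3 with $Q=\{p\}$ use only (3) and $n>0$, so 1 implies 2. Clearly 2 implies 3.

Assume 3. Let $G=\mu\log S_a$ and $\pi_i(y)=e^{a_iy_i}/S_a(y)$. Then $\partial_iG=\lambda_i\pi_i>0$, so $G\ge G(p)$ on all of $Y^+$. Also

$$\mu\nabla^2G=\operatorname{diag}(\lambda_i^2\pi_i)-\nabla G\,\nabla G^{\mathsf T}\preceq I.$$

For $p+w\in Y^+$, Taylor's theorem therefore gives

$$0\le G(p+w)-G(p)\le\nabla G(p)\cdot w+\frac{\|w\|^2}{2\mu},$$

which is (3). $\blacksquare$

## B. Details of the Counterexamples

### B.1 Proof of Proposition 4.1

Write $a=\lambda/\mu$, $E_1=e^{a_1(x-z_1^*)}$ and $E_2=e^{a_2(h(x)-z_2^*)}$. At a local minimizer of $E_1+E_2$, the first derivative vanishes:

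$$a_1E_1+a_2h'E_2=0.$$

Hence $a_2>0$, since otherwise $a=0$. The second derivative is nonnegative:

$$0\le a_1^2E_1+\big(a_2^2h'^2+a_2h''\big)E_2=a_2E_2\big(a_1|h'|+a_2h'^2+h''\big).$$

Since $|h'|\le1$, it follows that $-h''\le(a_1+a_2)|h'|=|h'|/\mu$. Dividing by $|h'|=-h'$ proves the claim. $\blacksquare$

### B.2 The Unbounded Front

The function $h$ is smooth and decreases strictly from $\infty$ to $0$. So $P=Y$ is its graph, this graph is closed, and (H2) holds.

The map $x\mapsto x-h(x)$ is a diffeomorphism from $(0,\infty)$ onto $\mathbb R$, and its inverse $\xi$ satisfies $0<\xi'<1$. The smooth function

$$\phi_0(y)=y_1-\xi(y_1-y_2)$$

on $\mathbb R^2$ vanishes exactly on $P$ and has gradient $(1-\xi',\xi')>0$.

To bound the second derivatives, take a locally finite smooth partition of unity $(\chi_k)_{k\ge1}$ on $\mathbb R^2$ with compact supports. Choose $\varepsilon_k>0$ so that all second derivatives of $\varepsilon_k\chi_k\phi_0$ are at most $2^{-k}$ in absolute value, and set

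$$\phi=\Big(\sum_k\varepsilon_k\chi_k\Big)\phi_0 .$$

The factor in parentheses is smooth and positive. Hence $\phi$ has zero set $P$, its gradient is positive on $P$, and its second derivatives are bounded by $1$ on $\mathbb R^2$. $\blacksquare$
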